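\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Necessary and Sufficient Conditions for Flux Observation from Biased Measurements and a Polynomial Flux--Current Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of the flux of an electromechanical system from currents and voltages that carry unknown constant biases. The trajectory is assumed bounded, and fluxes and currents are assumed to satisfy a known polynomial relation of any degree. We construct one finite-dimensional observer and give three conditions on the motion. Under the first, the observer converges exponentially from a prescribed initialization. Under the second, it is robust to noise and model errors. Under the third, it estimates all the variables of the relation with an error proportional to these perturbations. Each condition is also necessary for the corresponding property, for fully fed windings and estimators that use only the flux dynamics and the relation, with no bound on the unknowns. The read-out of the observer is a ratio of two integrals. For one quadratic relation we give a closed-form alternative that converges, for all gains, under the third condition. For the salient permanent magnet synchronous motor, an arbitrarily short interval of steady rotation with nonzero active flux suffices to recover the flux and both biases from otherwise noise-free data.
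\end{abstract}

\section{Introduction}

Sensorless control of motors and magnetic bearings starts from an estimate of the flux. Faraday's law gives the derivative of the flux in terms of the terminal currents and voltages, but sensor offsets make its integral drift. A well-tried remedy is to correct the integral with an algebraic relation between flux and current that does not involve the mechanical position. For the non-salient permanent magnet synchronous motor (PMSM) this idea goes back to \cite{ORTcst}. A globally exponentially stable observer for the salient motor is given in \cite{ORTipm}. Both designs assume unbiased measurements.

The offsets were made part of the problem by Pyrkin, Vedyakov, Ortega and Bobtsov \cite{PYR}. For systems with $n_E$ windings and one \emph{quadratic} flux--current relation, they derive a linear regression and apply a gradient estimator to it. Their main result \cite[Proposition 2]{PYR} asserts exponential convergence if a filtered regressor of dimension $4n_E+2$ is persistently exciting (PE) and the gain exceeds a threshold that is not given explicitly. They ask what the excitation hypothesis means for the motion of the system, and which other systems, in particular the salient PMSM, can be covered. The non-salient motor with biased sensors was studied further in \cite{PYRiet}.

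Two other lines of work are close to ours. Localization from one range measurement and a biased velocity has the structure of the non-salient motor problem. It is solved by state augmentation in \cite{BAT,HAM}, with explicit sufficient conditions on the motion. For general state-affine systems with polynomial outputs, Yi \emph{et al.} \cite[Section 4]{YI} recently obtained finite-time reconstruction by lifting the state to its monomials. They need no persistency, but the lifted linear system must be observable. This is strictly more than uniqueness of the state, and we show that it fails for a salient PMSM in steady state.

For bounded trajectories and constant biases, this paper makes the following contributions.
\begin{itemize}
\item[C1] The quadratic relation of \cite{PYR} is replaced by any finite set of polynomial relations. One observer, with a free gain, is shown to be convergent, robust, or robust with linear gain, under three corresponding conditions on the motion (Proposition~\ref{p:main}). Under the first condition alone, its filter must start at zero.
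\item[C2] The three conditions are shown to be necessary, for estimators of any structure that use only the electrical model and no bound on the unknowns, when every winding is fed (Proposition~\ref{p:conv} and Remark~\ref{r:scope}).
\item[C3] For the class of \cite{PYR}, the third condition is reduced to PE of at most $2n_E+1$ unfiltered signals. Under it, a closed-form observer converges exponentially for all gains and all initial conditions (Proposition~\ref{p:quad}).
\item[C4] For the salient PMSM, which satisfies no quadratic relation, the conditions are verified in explicit operating regimes (Proposition~\ref{p:ipm}).
\end{itemize}

Section~\ref{s:prob} states the problem. Section~\ref{s:cond} contains the conditions and the lemma on which the results rest. The observers are given in Section~\ref{s:obs} and applied to three systems in Section~\ref{s:ex}. Section~\ref{s:con} lists some open questions.

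\medskip
\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm, $|\cdot|_J$ is the $\mathcal L_2$ norm on the interval $J$, and $\nabla f:=(\partial f/\partial\zeta)^\top$. A matrix signal $\Psi$ is PE if $|\Psi^\top a|_{[t,t+T]}\ge\alpha|a|$ for some $T,\alpha>0$, all vectors $a$ and all $t\ge0$. The letters $c,C$ denote positive constants that may change from line to line. For a polynomial map $f$, $\|f\|$ is the Euclidean norm of its coefficients and $f_e:=f(e+\cdot)$. If $\deg f\le D$, then
\begin{equation}\label{poly}
|f(e)|\le\|f_e\|\le C(1+|e|)^D\|f\|,\qquad |f(\zeta)-f(\zeta')|\le C\|f\|\,|\zeta-\zeta'|,
\end{equation}
the last inequality for $\zeta,\zeta'$ in a given bounded set. Since $f=(f_e)_{-e}$, a bounded shift changes $\|f\|$ by at most a bounded factor, in either direction.

\section{Problem Formulation}\label{s:prob}

\subsection{The class of electromechanical systems}

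As in \cite{PYR}, the fluxes $\lambda\in\R^{n_E}$, currents $i\in\R^{n_E}$, voltages $u\in\R^m$ and positions $q\in\R^{n_M}$ satisfy
\begin{equation}\label{sys}
\dot\lambda=-Ri+Bu,\qquad i=\nabla_\lambda H_E(\lambda,q),
\end{equation}
where $H_E$ is the magnetic energy and $R,B$ are known, with $B$ of full column rank. The measurements are
\[
i_m=i+\delta_i,\qquad u_m=u+\delta_u,
\]
with $\delta_i,\delta_u$ constant and unknown. No mechanical model is used. Throughout the paper $u$ is bounded, and $\lambda,i$ are bounded and uniformly continuous. The latter holds if the state of the system remains in a compact set on which the model is smooth.

\begin{assumption}\label{a:poly}
There are a known matrix $S=[S_\lambda\ \ S_i]\in\R^{r\times2n_E}$ of rank $r$ and a known polynomial map $w:\R^r\to\R^p$, of degree $D\ge1$, such that
\[
w(z)=0,\qquad z:=S_\lambda\lambda+S_i i .
\]
\end{assumption}

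One may always take $S=I$. A smaller $S$ discards directions along which the relation is constant. The class of \cite{PYR} corresponds to $p=1$ and $D=2$.

\begin{remark}\label{r:class}
Suppose that $H_E$ is a rational function of $\lambda$ and, for each $j$, of either $q_j$ or $(\cos q_j,\sin q_j)$. The $2n_E$ entries of $(\lambda,i)$ then lie in a field of transcendence degree $n_E+n_M$ over $\R$. If $n_M<n_E$ they are algebraically dependent, so Assumption~\ref{a:poly} holds. This covers rational models of saliency, saturation and spatial harmonics in machines with one rotor and at least two windings.
\end{remark}

Introduce the measured \emph{record} $y=(y_1,y_2)$ and the unknown $x=(\xi,\theta)$ by
\[
y_1:=S_ii_m,\quad y_2:=S_\lambda(Bu_m-Ri_m),\quad
\xi:=S_\lambda\lambda-S_i\delta_i,\quad \theta:=S_\lambda(R\delta_i-B\delta_u).
\]
These signals are bounded and satisfy
\begin{equation}\label{red}
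\dot\xi=y_2+\theta,\qquad\dot\theta=0,\qquad z=\xi+y_1,\qquad w(z)=0,
\end{equation}
with $x\in\X:=\R^r\times\im S_\lambda$. We refer to $z(\cdot)$ as the \emph{motion}. If $S$ is invertible, $x$ determines $\lambda$, $\delta_i$ and $\delta_u$.

\subsection{Formulation of the observation problems}

We want to estimate $\Pi z$ for a given matrix $\Pi$. The main choices are $\Pi z=\lambda$ and $\Pi=I$. For $v=(e,\eta)\in\X$ we write $|v|_\Pi:=|(\Pi e,\Pi\eta)|$. An \emph{estimator} is any rule that assigns to a record on $[t_0,t_1]$ an estimate of $\Pi z(t_1)$. The first problem is convergence of the estimate for the exact model \eqref{red}. The other two concern perturbations of it.

\begin{definition}\label{d:rob}
A pair of signals $(z',y')$ on $[t_0,t_1]\subset\R_+$ is an \emph{$\eps$-perturbation} of $(z,y)$ if, for some absolutely continuous $\xi'$ and some constant $\theta'\in\im S_\lambda$,
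\begin{equation}\label{pert}
|y'-y|\le\eps,\quad|z'-\xi'-y_1|\le\eps,\quad|\dot\xi'-y_2-\theta'|\le\eps,\quad|w(z')|\le\eps\|w_{z'}\|.
\end{equation}
An estimator is \emph{robust} along $z$ if for each $\delta>0$ there is $\eps>0$ with the following property. For every $b>0$ there is $T$ such that, for all $\eps$-perturbations with $|z'|\le b$ and $t_1-t_0\ge T$, the estimate computed from $y'$ is within $\delta$ of $\Pi z'(t_1)$. The estimator has \emph{linear gain} if one can take $\eps=c\delta$ for all small $\delta$.
\end{definition}

The last inequality in \eqref{pert} allows for an error in the magnetic model. By \eqref{poly}, $\eps\|w_{z'}\|$ bounds, up to a constant factor, the residual at any point within $\eps\le1$ of a zero of $w$. Notice that $z'$ need not be close to $z$, since the initial flux and the biases are unknown.

\begin{remark}\label{r:scope}
Our necessity statements concern the model \eqref{red}. If every winding is fed, that is, if $B$ is invertible, this model retains all the information in Faraday's law and the relation $w=0$. Indeed, any other solution of \eqref{red} with the same record has the form $z'=z+S_\lambda(a+ta')+S_ib$. It is generated by
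\[
\lambda'=\lambda+a+ta',\qquad i'=i+b,\qquad u'=u+B^{-1}(Rb+a'),
\]
which give the same $i_m,u_m$ with other constant biases. In particular, the flux is not determined if $\ker S$ contains a vector $(a,b)$ with $a\ne0$. Otherwise $\lambda=\Pi z$ for some $\Pi$. The sufficiency statements hold for every $B$.
\end{remark}

\section{Key Conditions and Main Technical Lemma}\label{s:cond}

\subsection{Identification of the admissible motions}

\begin{definition}\label{d:cond}
The motion $z$ is
\begin{itemize}
\item[(i)] \emph{$\Pi$-identifiable} if $|v|_\Pi=0$ for every $v=(e,\eta)\in\X$ such that $w(z(t)+e+t\eta)=0$ for all $t\ge0$;
\item[(ii)] \emph{$\Pi$-rigid} if for each $\delta>0$ there are $T,\alpha>0$ such that
\begin{equation}\label{rigid}
|w(z(\cdot)+e)|_{[t,t+T]}\ge\alpha\|w_e\|\qquad\text{for all } t\ge0\text{ and all $e$ with }|\Pi e|\ge\delta;
\end{equation}
\item[(iii)] \emph{strongly rigid} if it is $I$-rigid and $\nabla w(z)$ is PE.
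\end{itemize}
\end{definition}

Rigidity says that a translated copy of the motion keeps leaving the set $w=0$. Conditions (ii) and (iii) involve no filters, no biases and no drift. The weight $\|w_e\|$ is equivalent to the function that H\"ormander associates with a polynomial \cite{HOR}.

These conditions are conveniently checked on \emph{limit motions}. By this we mean the functions $z^*:\R\to\R^r$ that are locally uniform limits of $z(t_j+\cdot)$ for some $t_j\to\infty$.

\begin{lemma}\label{l:lim}
Let $\mathcal F$ be a bounded set of polynomial maps $\R^r\to\R^p$ of degree at most $D$. There are $T,\alpha>0$ with $|f(z)|_{[t,t+T]}\ge\alpha$ for all $f\in\mathcal F$ and $t\ge0$ if and only if no element of the closure of $\mathcal F$ vanishes identically along a limit motion.
\end{lemma}

\begin{proof}
The inequality passes to the closure and to limit motions, which gives one direction. If no $T,\alpha$ exist, pick $f_j\in\mathcal F$ and $t_j\ge0$ with $|f_j(z)|_{[t_j,t_j+2j]}\le1/j$. By the Arzel\`a--Ascoli theorem, along a subsequence $f_j\to f$ and $z(t_j+j+\cdot)\to z^*$. Then $f(z^*)\equiv0$.
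\end{proof}

For rigidity the lemma is applied to $\mathcal F_\delta:=\{w_e/\|w_e\|:|\Pi e|\ge\delta\}$, and for PE of $\nabla w(z)$ to $\{\nabla w^\top a:|a|=1\}$. A shift does not change the terms of highest degree, so
\begin{equation}\label{cw}
\|w_e\|\ge c_w>0\qquad\text{for all } e.
\end{equation}

\subsection{Elimination of the drift}

An error $v=(e,\eta)$ in $x(t)$, together with a perturbation $\varphi$, turns the past of the motion into
\begin{equation}\label{zv}
z_v(\tau):=z(t+\tau)+e+\tau\eta+\varphi(\tau),\qquad|\varphi(\tau)|\le\eps(1+|\tau|),\qquad\tau\le0 .
\end{equation}
The next lemma shows that a motion that exposes constant translations also exposes drifting ones, however large. Its proof is in the Appendix.

\begin{lemma}\label{l:key}
(a) If $z$ is $\Pi$-rigid, then for each $\delta>0$ there are $T,c,\eps_0>0$ such that
\begin{equation}\label{keya}
|w(z_v)|_{[-T,0]}\ge c\sup_{-T\le\tau\le0}\|w_{z_v(\tau)}\|\ge c\,c_w
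\end{equation}
whenever $t\ge T$, $\eps\le\eps_0$ and $|v|_\Pi\ge\delta$.

(b) If $z$ is strongly rigid, there are $T,c,C,\eps_0>0$ such that
\begin{equation}\label{keyb}
|w(z_v)|_{[-T,0]}\ge c\min\{|v|,1\}-C\eps
\end{equation}
whenever $t\ge T$, $\eps\le\eps_0$ and $v\in\X$.
\end{lemma}

\begin{remark}\label{r:impl}
A $\Pi$-rigid motion is $\Pi$-identifiable. Indeed, if $|(e,\eta)|_\Pi\ne0$, then $|(e+t\eta,\eta)|_\Pi$ is bounded away from zero in $t$, and \eqref{keya} applies to this vector. For outputs that are linear in the state, it is shown in \cite[Lemma 2.10]{HAM} that a velocity bias requires no additional excitation. Lemma~\ref{l:key} is a nonlinear counterpart of that result.
\end{remark}

\section{Robust Flux Observers}\label{s:obs}

\subsection{Observer for a polynomial relation}

Let $\mathcal P$ be the space of $\R^p$-valued polynomials of degree at most $D$ in $(\zeta,\tau)\in\R^r\times\R$. We identify them with their coefficient vectors. Define matrices $\mathcal A(y_2)$, $\mathcal C(y_1)$ and, for $\bar x=(\bar\xi,\bar\theta)\in\X$, a vector $F_{\bar x}\in\mathcal P$ by
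\[
\mathcal A(y_2)G:=\frac{\partial G}{\partial\zeta}\,y_2+\frac{\partial G}{\partial\tau},\qquad
\mathcal C(y_1)G:=G(y_1,0),\qquad
F_{\bar x}(\zeta,\tau):=w(\zeta+\bar\xi+\tau\bar\theta).
\]
Put $d:=\dim\X$ and $k:=1+d/2$. The observer consists of the linear filters
\begin{align}
\dot P&=-\mu P-\mathcal A^\top(y_2)P-P\mathcal A(y_2)+\mathcal C^\top(y_1)\mathcal C(y_1),\label{P}\\
\dot\sigma&=-(k+1)\mu\sigma,\label{sig}
\end{align}
and the read-out
\begin{equation}\label{out}
V(\bar x):=F_{\bar x}^\top(P+\sigma I)F_{\bar x},\qquad
\hat x=(\hat\xi,\hat\theta):=\frac{\int_\X\bar x\,V(\bar x)^{-k}e^{-|\bar x|^2}d\bar x}{\int_\X V(\bar x)^{-k}e^{-|\bar x|^2}d\bar x},\qquad
\hat z:=\hat\xi+y_1 .
\end{equation}
Since $\|F_{\bar x}\|\ge c_w$, the estimate $\hat x$ is a smooth function of $(P,\sigma)$ on the set $P+\sigma I>0$. We write $\tilde x:=\hat x-x$.

\begin{proposition}\label{p:main}
Consider \eqref{sys} under Assumption~\ref{a:poly}, and the observer \eqref{P}--\eqref{out} with any $\mu>0$, $\sigma(0)>0$ and $P(0)=P^\top(0)\ge0$. Then $(P,\sigma)$ is bounded, and the following statements hold for all values of the biases.
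\begin{itemize}
\item[(i)] If $z$ is $\Pi$-identifiable and $P(0)=0$, then $|\tilde x(t)|_\Pi\to0$ exponentially. Moreover, after a finite time every minimizer $\bar x$ of $F_{\bar x}^\top P(t)F_{\bar x}$ satisfies $|\bar x-x(t)|_\Pi=0$.
\item[(ii)] If $z$ is $\Pi$-rigid, then $|\tilde x(t)|_\Pi\to0$, and the estimator $\Pi\hat z$ is robust along $z$.
\item[(iii)] If $z$ is strongly rigid, the estimator $\hat z$ is robust along $z$ with linear gain. For each $\rho\in(0,\mu/2)$ there are $C,\eps_0>0$ such that, when the observer is fed with any $y'$ satisfying $|y'-y|\le\eps\le\eps_0$,
\begin{equation}\label{iss}
|\tilde x(t)|\le C(e^{-\rho t}+\eps)\qquad\text{for all }t\ge0 .
\end{equation}
\end{itemize}
The constants may depend on the motion, the biases and the tuning.
\end{proposition}

\begin{proof}
Let the observer be fed with $y'$, where $|y'-y|\le\eps\le1$. The exact record corresponds to $\eps=0$.

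\emph{Step 1: the meaning of $V$.} The transition matrix of $\dot G=\mathcal A(y_2')G$ is the shift
\begin{equation}\label{Phi}
[\Phi(s,t)G](\zeta,\tau)=G\Big(\zeta+\int_t^sy_2',\ \tau+s-t\Big),
\end{equation}
as one checks by differentiating in $s$. By \eqref{poly}, $\|\Phi(s,t)\|\le C(1+|t-s|)^D$. The solution of \eqref{P} is
\begin{equation}\label{Psol}
P(t)=e^{-\mu t}\Phi^\top(0,t)P(0)\Phi(0,t)+\int_0^te^{-\mu(t-s)}\Phi^\top(s,t)\,\mathcal C^\top(y_1'(s))\,\mathcal C(y_1'(s))\,\Phi(s,t)\,ds .
\end{equation}
Hence $P$ is bounded and positive semidefinite. It follows that $V\ge\sigma c_w^2$ everywhere and $V\le C$ on the unit ball, so $|\hat x|\le C\sigma^{-k}$. It therefore suffices to prove the error bounds for large $t$.

By \eqref{red}, $\xi(t+\tau)=\xi(t)+\int_t^{t+\tau}y_2+\tau\theta$. Consequently
\[
\mathcal C(y_1'(t+\tau))\,\Phi(t+\tau,t)F_{x(t)+v}=w(z_v(\tau)),
\]
where $z_v$ is given by \eqref{zv} with $\varphi(\tau)=(y_1'-y_1)(t+\tau)+\int_t^{t+\tau}(y_2'-y_2)$. Thus, writing $x=x(t)$,
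\begin{equation}\label{V}
V(x+v)=\int_{-t}^0e^{\mu\tau}|w(z_v(\tau))|^2d\tau+e^{-\mu t}\|P(0)^{1/2}\Phi(0,t)F_{x+v}\|^2+\sigma\|F_{x+v}\|^2 .
\end{equation}

\emph{Step 2: a bound on the read-out.} Define $h>0$ by
\[
h^2:=\eps^2+\sigma(t)+\|P(0)\|(1+t)^{2D}e^{-\mu t}.
\]
Since $w(z)=0$, for $|v|\le1$ we have $|w(z_v(\tau))|\le C(1+|\tau|)^D(|v|+\eps)$. If $h\le1$, then \eqref{V} gives $V(x+v)\le Ch^2$ on the ball $|v|\le h$. As $x$ is bounded, the denominator in \eqref{out} is at least $ch^{d-2k}=ch^{-2}$. Splitting the numerator at $|v|_\Pi=\delta$ yields, for every $\delta>0$,
\begin{equation}\label{split}
|\tilde x|_\Pi\le\delta+Ch^2\int_{|v|_\Pi\ge\delta}|v|\,V(x+v)^{-k}e^{-|x+v|^2}dv .
\end{equation}

\emph{Step 3: proof of (i).} Here $\eps=0$ and $h^2=\sigma$. For each $s\ge0$, the components of $w(z(s)+e_0+s\eta)$ are polynomials of degree at most $D$ in $v_0=(e_0,\eta)$. They span a finite-dimensional space, which is therefore spanned by those with $s\le T_0$, for some $T_0>0$. By identifiability, the polynomial
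\[
W(v_0):=\int_0^{T_0}|w(z(s)+e_0+s\eta)|^2ds
\]
vanishes only where $|v_0|_\Pi=0$. For $t\ge T_0$ and $v_0:=(e-t\eta,\eta)$, \eqref{V} gives
\[
F_{x+v}^\top PF_{x+v}\ge e^{-\mu t}W(v_0),\qquad F_x^\top PF_x=0 .
\]
This proves the claim on minimizers.

We now use the global {\L}ojasiewicz inequality \cite[Proposition 2.6.2 and Theorem 2.6.6]{BCR}: if $f,W$ are real polynomials and $f$ vanishes at all real zeros of $W$, then $|f(v_0)|^\nu\le C(1+|v_0|)^{\nu'}|W(v_0)|$ for some positive integers $\nu,\nu'$ and all $v_0$. Take $f=|v_0|_\Pi^2$. Since $|v|_\Pi\le(1+t)|v_0|_\Pi$ and $|v_0|\le(1+t)|v|$,
\[
V(x+v)\ge c\,e^{-\mu t}(1+t)^{-2\nu-\nu'}(1+|v|)^{-\nu'}|v|_\Pi^{2\nu}.
\]
Insert this bound and $h^2=\sigma(0)e^{-(k+1)\mu t}$ in \eqref{split}. The Gaussian moments are finite, so
\[
|\tilde x|_\Pi\le\delta+Ce^{-\mu t}(1+t)^{k(2\nu+\nu')}\delta^{-2\nu k}.
\]
With $\delta=e^{-\mu t/(4\nu k)}$, both terms decay exponentially.

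\emph{Step 4: the error bounds in (ii) and (iii).} Let $z$ be $\Pi$-rigid and fix $\delta>0$. By \eqref{keya} and \eqref{V}, for large $t$ and small $\eps$ the function $V(x+v)$ is bounded below by a positive constant on $|v|_\Pi\ge\delta$. Hence
\begin{equation}\label{eb2}
|\tilde x|_\Pi\le\delta+C_\delta h^2 .
\end{equation}
For $\eps=0$ this gives $|\tilde x|_\Pi\to0$.

Let $z$ be strongly rigid and $\Pi=I$. Take $\delta=2Ch/c$, with $c,C$ from \eqref{keyb}. For large $t$ and small $\eps$ we have $\delta\le1$ and $h\le1$. Since $\eps\le h$, \eqref{keyb} and \eqref{V} give $V(x+v)\ge c\min\{|v|,1\}^2$ for $|v|\ge\delta$. Recalling that $2k=d+2$, the integral in \eqref{split} is at most
\[
C\int_\delta^1s^{1-2k}s^{d-1}ds+C\le C/\delta .
\]
Therefore $|\tilde x|\le Ch$, which proves \eqref{iss}.

\emph{Step 5: robustness.} All constants in Steps 1, 2 and 4 remain valid if the observer is started at $t_0\ge0$, with $t-t_0$ in place of $t$ in $h$. Also $\hat z-z=\tilde\xi+y_1'-y_1$. It remains to compare $z'$ with $z$ for an $\eps$-perturbation on a long interval $[t_0,t_1]$.

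Put $t=t_1$ and $v:=(\xi'(t)-\xi(t),\theta'-\theta)$. By \eqref{pert}, $z'(t+\tau)$ has the form \eqref{zv}, and for $T\le t_1-t_0$
\begin{equation}\label{up}
|w(z_v)|_{[-T,0]}\le\eps\sqrt T\sup_{-T\le\tau\le0}\|w_{z_v(\tau)}\| .
\end{equation}
For small $\eps$ this contradicts \eqref{keya} unless $|v|_\Pi<\delta$. Together with \eqref{eb2}, we get $|\Pi(\hat z-z')(t_1)|\le2\delta+C_\delta h^2+C\eps$. Since $\delta$ is arbitrary, (ii) follows.

In the strongly rigid case, the same argument with $\delta=1$ gives $|v|<1$. The right side of \eqref{up} is then at most $C\eps$, and \eqref{keyb} gives $|v|\le C\eps$. With \eqref{iss}, this proves linear gain.
\end{proof}

\begin{remark}
The function $V$ is a minimum-energy cost in the sense of Mortensen \cite{MOR}, and \eqref{P} is an information filter for a polynomial lifting; compare \cite{TEN,YI}. The use of a weighted mean in place of a minimizer goes back to Pincus \cite{PIN}, who lets an exponent tend to infinity. Here the exponent is fixed, and the weight concentrates because the minimum of $V$ tends to zero. Unlike in \cite{YI}, $P$ is evaluated only on the vectors $F_{\bar x}$ and is never inverted. This is why the lifted system need not be observable.
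\end{remark}

\subsection{Necessity of the conditions}

\begin{proposition}\label{p:conv}
Consider the model \eqref{red}.
\begin{itemize}
\item[(i)] If $z$ is not $\Pi$-identifiable, no estimator of $\Pi z$ converges for all the solutions of \eqref{red}, bounded or not, that have the record $y$.
\item[(ii)] If $z$ is not $\Pi$-rigid, no estimator of $\Pi z$ is robust along $z$.
\item[(iii)] If $z$ is not strongly rigid, no estimator of $z$ is robust along $z$ with linear gain.
\end{itemize}
\end{proposition}

\begin{proof}
(i) There is a second solution $z+e+t\eta$ with the same record, and $\Pi(e+t\eta)$ does not tend to zero.

(ii) By Lemma~\ref{l:lim}, for some $\delta>0$ an element $f$ of the closure of $\mathcal F_\delta$ vanishes along a limit motion $z^*$. Let $\eps>0$ be arbitrary. Choose $e$ with $|\Pi e|\ge\delta$ and $w_e/\|w_e\|$ sufficiently close to $f$. The motion approximates $z^*$ on arbitrarily long intervals, so by \eqref{poly} there are arbitrarily long intervals on which $|w(z+e)|\le\eps\|w_{z+e}\|$. On them, $(z,y)$ and $(z+e,y)$ are both $\eps$-perturbations, with $b=\sup|z|+|e|$. They produce the same estimate, so for one of them the error is at least $\delta/2$.

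(iii) In view of (ii), we may assume that $\nabla w(z)$ is not PE. By Lemma~\ref{l:lim}, $\nabla w(z^*)^\top a\equiv0$ for a limit motion $z^*$ and a unit vector $a$. Taylor's formula gives $|w(z^*+sa)|\le Cs^2$ for $0<s\le1$. By \eqref{cw}, $(z+sa,y)$ is a $Cs^2$-perturbation on arbitrarily long intervals. As in (ii), perturbations of size $Cs^2$ thus cause errors of at least $s/2$, which excludes linear gain.
\end{proof}

\subsection{Closed-form observer for a quadratic relation}

We turn to the class of \cite{PYR}, that is,
\begin{equation}\label{quad}
w(\zeta)=\zeta^\top Q\zeta+\beta^\top\zeta+\beta_0,\qquad Q=Q^\top\ne0,\qquad\ker Q\cap\beta^\perp=\{0\}.
\end{equation}
The last requirement is met by a suitable choice of $S$, since $w$ is constant along $\ker Q\cap\beta^\perp$. Define the linear spaces
\[
\mathcal W_0:=\{a^\top Q\zeta+\kappa\},\qquad
\mathcal W:=\{(a_0+\tau a_1)^\top Q\zeta+\kappa_0+\kappa_1\tau+\kappa_2\tau^2\}\subset\mathcal P ,
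\]
and consider the condition that, for some $T,\alpha>0$,
\begin{equation}\label{QPE}
|f(z)|_{[t,t+T]}\ge\alpha\|f\|\qquad\text{for all }f\in\mathcal W_0,\ t\ge0 .
\end{equation}
This is PE of $1+\operatorname{rank}Q$ signals. For invertible $Q$, it says that $\col(z,1)$ is PE.

Let the columns of $U$ be an orthonormal basis of $\mathcal W$. Expanding $F_x$ shows that $F_x=w+U\omega$ for a unique vector $\omega$. The coefficients of $\zeta$, $\tau\zeta$, $1$ and $\tau$ in $F_x$ are, respectively,
\[
2Q\xi+\beta,\qquad2Q\theta,\qquad w(\xi),\qquad2\xi^\top Q\theta+\beta^\top\theta .
\]
Since $Q=QQ^+Q$, with $Q^+$ the pseudoinverse, they give $Q\xi$, $Q\theta$, $\beta^\top\xi$ and $\beta^\top\theta$ as polynomials in $\omega$. By \eqref{quad}, $x=\mathcal R(\omega)$ for a known polynomial map $\mathcal R$. With $P$ generated by \eqref{P} and $\Delta:=\det(U^\top PU)$, consider the observer
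\begin{equation}\label{qobs}
\dot{\hat\omega}=\big[U^\top\mathcal A(y_2)-\gamma\Delta\adj(U^\top PU)\,U^\top P\big](w+U\hat\omega),\qquad\hat x=\mathcal R(\hat\omega).
\end{equation}
Multiplication by the adjugate is the mixing step of \cite{ARA}.

\begin{proposition}\label{p:quad}
Let Assumption~\ref{a:poly} hold with $w$ of the form \eqref{quad}.
\begin{itemize}
\item[(i)] The motion is strongly rigid if and only if \eqref{QPE} holds.
\item[(ii)] Under \eqref{QPE}, for all $\mu,\gamma>0$ and every symmetric $P(0)$ there are $C,\rho>0$ such that all solutions of \eqref{P}, \eqref{qobs} are bounded and
\[
|\hat\omega(t)-\omega(t)|\le Ce^{-\rho t}\big(|\hat\omega(0)-\omega(0)|+\|P(0)\|\big).
\]
In particular, $\tilde x\to0$ exponentially.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Assume \eqref{QPE}. The map $a\mapsto a^\top\nabla w=2a^\top Q\zeta+\beta^\top a\in\mathcal W_0$ is injective, so $\nabla w(z)$ is PE. Next,
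\[
w_e-w=2e^\top Q\zeta+(e^\top Qe+\beta^\top e)\in\mathcal W_0 .
\]
If $\|w_e-w\|\to0$, then successively $Qe\to0$, $e^\top Qe=(Qe)^\top Q^+Qe\to0$, $\beta^\top e\to0$ and $e\to0$. Thus $\|w_e-w\|$ is bounded away from zero for $|e|\ge\delta$, and there $\|w_e\|\le C_\delta\|w_e-w\|$. Since $w(z+e)=(w_e-w)(z)$, inequality \eqref{rigid} follows from \eqref{QPE}.

Suppose now that \eqref{QPE} fails. By Lemma~\ref{l:lim}, there are a limit motion $z^*$, a vector $a$ with $Qa\ne0$ and a constant $\kappa$ such that $a^\top\nabla w(z^*)\equiv\kappa$. We use the identity
\[
w(\zeta+sa)=w(\zeta)+s\,a^\top\nabla w(\zeta)+s^2a^\top Qa .
\]
If $\kappa=0$, then $\nabla w(z)$ is not PE. If $\kappa\ne0$ and $a^\top Qa\ne0$, then $w(z^*+sa)\equiv0$ for $s=-\kappa/a^\top Qa$, so $z$ is not $I$-rigid. If $a^\top Qa=0$, pick $e_0$ with $2a^\top Qe_0=-\kappa$. Then $w(z^*+e_0+sa)=w(z^*+e_0)$ is bounded uniformly in $s$, whereas $\|w_{e_0+sa}\|\to\infty$ as $s\to\infty$. By Lemma~\ref{l:lim}, $z$ is again not $I$-rigid.

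(ii) For $G\in\mathcal W$, \eqref{Phi} and \eqref{red} give
\[
\mathcal C(y_1(t+\tau))\Phi(t+\tau,t)G=G'(z(t+\tau),\tau),\qquad G'(\zeta,\tau):=G(\zeta-\xi(t)-\tau\theta,\tau).
\]
We have $G'\in\mathcal W$, and $\|G'\|\ge c\|G\|$ because $x$ is bounded. Each $G'(\cdot,\tau)$ belongs to $\mathcal W_0$. Lemma~\ref{l:slow} of the Appendix, with $\tau_0$ a maximizer, and the equivalence of norms on $\mathcal W$ give $|G'(z(t+\cdot),\cdot)|_{[-T,0]}\ge c\|G\|$ for some $T$ and all $t\ge T$. The first term of \eqref{Psol} tends to zero. Hence $U^\top PU\ge cI$, and $\Delta$ is bounded away from zero, for large $t$.

The matrix $\mathcal A$ maps both $w$ and $\mathcal W$ into $\mathcal W$, and $\frac{d}{dt}F_x=\mathcal AF_x$. So $\tilde\omega:=\hat\omega-\omega$ satisfies
\[
\dot{\tilde\omega}=(U^\top\mathcal AU-\gamma\Delta^2I)\,\tilde\omega-\gamma\Delta\adj(U^\top PU)\,U^\top PF_x .
\]
The transition matrix of this equation is $U^\top\Phi(t,s)U\exp(-\gamma\int_s^t\Delta^2)$. It decays exponentially in $t-s$, since $\Phi$ grows at most polynomially. Finally, \eqref{Psol} and $w(z)=0$ give
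\[
P(t)F_{x(t)}=e^{-\mu t}\Phi^\top(0,t)P(0)F_{x(0)},
\]
which is bounded by $C\|P(0)\|e^{-\mu t/2}$. The estimate follows by variation of constants.
\end{proof}

\begin{remark}
We compare \eqref{QPE} with the hypothesis of \cite[Proposition 2]{PYR}, in the notation of that paper. As printed, that hypothesis cannot hold, because the entry of the regressor $\Psi$ produced by the constant component of $y_b$ tends to zero. Suppose that we only ask for PE of the $2n_E$ entries formed by $\xi_1-\xi_7$ and the first $n_E$ components of $\nu[y_b-\xi_3-\xi_8]$. Up to decaying terms, these are $\col(\lambda,i)$ filtered by $\nu s^2/(s+\nu)^2$. This filter rejects constants, so no nonzero linear function of $z$ can be constant along a limit motion. By Lemma~\ref{l:lim}, even this weakened hypothesis implies \eqref{QPE}.
\end{remark}

\section{Three Physical Examples}\label{s:ex}

In all three examples $n_E=2$ and $B=I$. For the motors, $\lambda_m>0$ is the magnet flux, $n_p$ is the number of pole pairs, $n:=\col(\cos n_pq,\sin n_pq)$, and $J$ is the rotation by $\pi/2$.

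\subsection{Surface-mounted PMSM}

Here $\lambda=L_si+\lambda_mn$, so we take $z=\lambda-L_si$ and $w=|z|^2-\lambda_m^2$. Every vector $(L_sb,b)$ lies in $\ker S$. By Remark~\ref{r:scope}, the electrical model does not determine the flux along \emph{any} motion.

The electrical angle, however, is the argument of $z$. A continuous curve that lies on both a circle and a line is constant. So \eqref{QPE} holds exactly when no limit motion is constant or, equivalently, when there are $T,c>0$ such that $z$ varies by at least $c$ on every interval of length $T$. A constant limit motion $z^*$ even violates $I$-rigidity, as the shift $e=-2z^*$ shows. Thus $z$ can be robustly estimated if and only if the rotor keeps moving in this sense, and then \eqref{qobs} converges. Earlier sufficient conditions for this model are found in \cite{PYRiet} and \cite[Lemma 4.2]{HAM}.

\subsection{Two-coil magnetic levitation system}

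For the benchmark of \cite{PYR} with equal coils, $k_0i_1=(g-q)\lambda_1$ and $k_0i_2=(g+q)\lambda_2$, where $g,k_0>0$. Hence $S=I$ and
\[
w=2g\lambda_1\lambda_2-k_0(i_1\lambda_2+i_2\lambda_1).
\]
The matrix $Q$ is invertible. Therefore $(\lambda,i)$ can be estimated with linear gain if and only if $\col(\lambda_1,\lambda_2,i_1,i_2,1)$ is PE.

This condition is compatible with the mechanics $\ddot q=\varkappa(\lambda_1^2-\lambda_2^2)$, $\varkappa>0$. Take $q=q_0\sin t$ with $q_0>0$ small, $\lambda_2=2+\sin\sqrt2\,t$ and $\lambda_1=(\lambda_2^2-q/\varkappa)^{1/2}$. Along each limit motion, $(q,\lambda_2)$ is dense in a rectangle. An affine relation between fluxes and currents would read $(a_0+a_1q)\lambda_1+(a_2+a_3q)\lambda_2=\kappa$ on this rectangle. Since $\lambda_1$ is not a rational function of $(q,\lambda_2)$, all the coefficients vanish.

The condition fails if $i_1+i_2$ is held at a nonzero constant. With $s:=k_0(i_1+i_2)/(2g)$, substitution shows that $(\lambda_1-s,\lambda_2-s,-i_2,-i_1)$ is then a translate of the motion on which $w=0$. This second solution can be excluded only by further information, such as a bound on the current bias.

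\subsection{Salient PMSM}

Let the inductances satisfy $L_d\ne L_q$, and write $i=i_dn+i_qJn$, so that $\lambda=(L_di_d+\lambda_m)n+L_qi_qJn$. Put $\psi_a:=\lambda_m+(L_d-L_q)i_d$ and $\psi_b:=(L_q-L_d)i_q$. Then
\[
z_1:=\lambda-L_qi=\psi_an,\qquad z_2:=\lambda-L_di=\lambda_mn+\psi_bJn ,
\]
where $z_1$ is the well-known active flux \cite{BOL,ORTipm}. The matrix $S$ is invertible, and Assumption~\ref{a:poly} holds with
\begin{equation}\label{wipm}
w=(z_1^\top z_2)^2-\lambda_m^2|z_1|^2 .
\end{equation}

This motor is outside the class of \cite{PYR}. Indeed, for fixed $z_1\ne0$, the values $(\psi_a,n)$ and $(-\psi_a,-n)$ let $z_2$ range over the two lines $n^\top z_2=\pm\lambda_m$. As a function of $z_2$, a quadratic relation must then be a multiple of $(n^\top z_2)^2-\lambda_m^2$. Its quadratic part in $z_2$ cannot depend on $n$, so the relation is trivial.

For fixed $(i_d,i_q)$ with $\psi_a\ne0$, the point $z$ describes a circle as $n$ varies. We call it an \emph{operating circle}.

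\begin{proposition}\label{p:ipm}
Consider the salient PMSM with the relation \eqref{wipm}.
\begin{itemize}
\item[(i)] Suppose that, on some interval of positive length, the speed is constant and nonzero and $(i_d,i_q)$ is constant with $\psi_a\ne0$. Then the motion is $I$-identifiable.
\item[(ii)] If every limit motion meets some operating circle in at least five points, the motion is $I$-rigid. This holds, in particular, if the speed has a nonzero limit and $(i_d,i_q)$ has a limit with $\psi_a\ne0$.
\item[(iii)] If every limit motion meets two operating circles with different ratios $\psi_b/\psi_a$, each in at least five points, the motion is strongly rigid. If $(i_d,i_q)$ has a limit, it is not strongly rigid.
\end{itemize}
\end{proposition}

\begin{proof}
We begin with (ii). For $e=(a,b)$,
\begin{equation}\label{f1}
w_e(\zeta)=(\zeta_1^\top\zeta_2+a^\top\zeta_2+b^\top\zeta_1+a^\top b)^2-\lambda_m^2|\zeta_1+a|^2 .
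\end{equation}
Let $|e|\to\infty$, and put $N:=|(a,b,a^\top b)|$. Along a subsequence, $(a,b,a^\top b)/N$ tends to a unit vector $(\bar a,\bar b,\kappa)$, and $\bar a^\top\bar b=\lim a^\top b/N^2=0$. Moreover, $w_e/N^2$ tends to the nonzero polynomial
\begin{equation}\label{f2}
(\bar a^\top\zeta_2+\bar b^\top\zeta_1+\kappa)^2-\lambda_m^2|\bar a|^2 .
\end{equation}
So each element of the closure of $\mathcal F_\delta$ is a nonzero multiple of \eqref{f1}, with $e\ne0$, or of \eqref{f2}. By Lemma~\ref{l:lim}, it suffices to show that neither has five zeros on an operating circle.

On such a circle $z_1^\top z_2$ and $|z_1|$ are constant, and
\[
a^\top z_2+b^\top z_1=n^\top\ell(a,b),\qquad\ell(a,b):=\lambda_ma+\psi_bJ^\top a+\psi_ab .
\]
Thus \eqref{f1} and \eqref{f2} become trigonometric polynomials of degree at most two in the electrical angle. With five zeros, they vanish identically. Their second harmonic comes only from $(n^\top\ell)^2$, which forces $\ell(a,b)=0$ and $\ell(\bar a,\bar b)=0$, respectively.

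In case \eqref{f1}, $|\psi_an+a|$ must then be independent of $n$. So $a=0$, and $\ell=0$ gives $b=0$, contradicting $e\ne0$. In case \eqref{f2}, $0=\bar a^\top\ell(\bar a,\bar b)=\lambda_m|\bar a|^2$. So $\bar a=0$, then $\bar b=0$, and then $\kappa=0$, which is impossible for a unit vector. For the last sentence of (ii), note that every limit motion covers an operating circle.

For (i), extend the given steady rotation to a periodic motion $z_p$. It is $I$-rigid by (ii), hence $I$-identifiable by Remark~\ref{r:impl}. If $w(z(t)+e+t\eta)\equiv0$, the analytic function $w(z_p(t)+e+t\eta)$ vanishes on an interval, and therefore everywhere. So $e=\eta=0$.

For (iii), differentiation of \eqref{wipm} gives
\[
\nabla w(z)^\top\col(a,b)=2\lambda_m\psi_a\,n^\top(\psi_bJ^\top a+\psi_ab).
\]
If this vanishes at five points of an operating circle, then $\psi_bJ^\top a+\psi_ab=0$. Two different ratios give $a=b=0$, so $\nabla w(z)$ is PE by Lemma~\ref{l:lim}, and (ii) gives rigidity. If $(i_d,i_q)$ has a limit, the equation $\psi_bJ^\top a+\psi_ab=0$ at this limit has a nonzero solution, and $\nabla w(z)$ is not PE.
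\end{proof}

\begin{remark}
In steady rotation with $\psi_a\ne0$, the observer \eqref{P}--\eqref{out} with $P(0)=0$ thus recovers $\lambda$, $\delta_i$ and $\delta_u$ exponentially fast, and it is robust. Yet there are shifts of size $s$ whose residual is $O(s^2)$. Hence no smooth lifting to a linear system that contains $x$ among its coordinates is observable, and \cite[Proposition 4]{YI} does not apply. The same shifts force a worst-case error of at least $c\sqrt\eps$ on every estimator of $z$. By (iii), alternating between two suitable operating points removes this loss.
\end{remark}

\section{Conclusions and Future Work}\label{s:con}

For bounded trajectories of systems with a polynomial flux--current relation, we have determined when the model \eqref{red} permits convergent, robust and linearly robust estimation under constant sensor biases. One observer attains all three properties under the corresponding conditions. Several questions remain.
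\begin{itemize}
\item For the salient PMSM, \eqref{out} requires integration in dimension six, with a weight that becomes sharply peaked. We make no claim about real-time implementation. A closed-form read-out that works under the same conditions would be valuable.
\item Proposition~\ref{p:conv} does not cover estimators that use bounds on the unknowns, a mechanical model, or the absence of a source in some winding. Such information may weaken the conditions.
\item The finite order of \eqref{P} is due to the finite dimension of the space spanned by the translates of $w$. Magnetic models without this property need a different construction.
\end{itemize}

\appendix[Proof of Lemma~\ref{l:key}]

On a long interval, a polynomial varies slowly relative to its maximum. The next lemma uses this fact to freeze the drift.

\begin{lemma}\label{l:slow}
Given $T_0,\alpha>0$, there is $T\ge\max\{1,T_0\}$ with the following property. Let $G\in\mathcal P$ and $M:=\max_{-T\le\tau\le0}\|G(\cdot,\tau)\|$. Suppose that, for some $\tau_0\in[-T,0]$, the polynomial $f:=G(\cdot,\tau_0)$ satisfies
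\[
\|f\|\ge M/2,\qquad|f(z)|_{[s,s+T_0]}\ge\alpha\|f\|\quad\text{for all }s\ge0 .
\]
Then $|G(z(t+\cdot),\cdot)|_{[-T,0]}\ge\alpha M/4$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Markov's inequality states that a real polynomial of degree at most $D$ that is bounded by $M$ on an interval of length $T$ has its derivative bounded there by $2D^2M/T$. Applying it to the scalar products of $G(\cdot,\tau)$ with unit vectors, we get
\begin{equation}\label{mark}
\|G(\cdot,\tau)-G(\cdot,\tau')\|\le2D^2M|\tau-\tau'|/T\qquad\text{for }\tau,\tau'\in[-T,0].
\end{equation}
Since $z$ is bounded, there is $K$ such that $|f'(z(s))|\le K\|f'\|$ for all $s\ge0$ and all polynomials $f'$ of degree at most $D$. Let $J_0\subset[-T,0]$ be an interval of length $T_0$ that contains $\tau_0$. Then
\[
|G(z(t+\cdot),\cdot)|_{J_0}\ge|f(z(t+\cdot))|_{J_0}-\frac{2KD^2T_0^{3/2}}{T}M\ge\Big(\frac\alpha2-\frac{2KD^2T_0^{3/2}}{T}\Big)M .
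\]
It suffices to take $T\ge8KD^2T_0^{3/2}/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
(a) Take $T_0,\alpha$ from \eqref{rigid} for the threshold $\delta/(17D^2)$, and then $T$ from Lemma~\ref{l:slow}. Let $G(\zeta,\tau):=w(\zeta+e+\tau\eta)$, so that $G(\cdot,\tau)=w_{e+\tau\eta}$. By \eqref{mark}, $\|G(\cdot,\tau)\|\ge M/2$ on an interval $J_1\subset[-T,0]$ of length $T/(4D^2)$ that contains a maximizer.

Let $m_1$ be the maximum of $|\Pi(e+\tau\eta)|$ on $J_1$, attained at $\tau_0$. Comparing the two endpoints of $J_1$ gives $|\Pi\eta|\le8D^2m_1/T$. Hence $|\Pi e|\le m_1+T|\Pi\eta|\le9D^2m_1$ and, since $T\ge1$,
\[
\delta\le|v|_\Pi\le17D^2m_1 .
\]
So \eqref{rigid} applies to the shift $e+\tau_0\eta$, and Lemma~\ref{l:slow} gives $|G(z(t+\cdot),\cdot)|_{[-T,0]}\ge\alpha M/4$.

Now let $\eps(1+T)\le1$. By \eqref{poly}, for $\tau\in[-T,0]$,
\[
|w(z_v(\tau))-G(z(t+\tau),\tau)|\le C(1+T)\eps M,\qquad\|w_{z_v(\tau)}\|\le CM ,
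\]
with $C$ independent of $v$ and $t$. For small $\eps$ we obtain $|w(z_v)|_{[-T,0]}\ge\alpha M/8$. Together with \eqref{cw}, this proves \eqref{keya}.

(b) Since $\nabla w(z)$ is PE, the linear map $a\mapsto\nabla w^\top a$ is injective. So $\|\nabla w^\top a\|$ is comparable to $|a|$, and there are $T_0,\alpha>0$ such that
\[
|\nabla w(z)^\top a|_{[s,s+T_0]}\ge\alpha\|\nabla w^\top a\|\qquad\text{for all $a$ and }s\ge0 .
\]
Let $T_1\ge1$ be the length given by Lemma~\ref{l:slow}. Apply that lemma to $G(\zeta,\tau):=\nabla w(\zeta)^\top(e+\tau\eta)$, with $\tau_0$ a maximizer. Here $M\ge c\max\{|e|,|e-\eta|\}$, so $|G(z(t+\cdot),\cdot)|_{[-T_1,0]}\ge c|v|$ for $t\ge T_1$. Since $w(z)=0$, Taylor's formula gives, for $|v|\le1$ and $\eps\le1$,
\[
|w(z_v)|_{[-T_1,0]}\ge c|v|-C|v|^2-C\eps .
\]
This proves \eqref{keyb} for $|v|\le\delta_0$, with $\delta_0>0$ small enough. For $|v|\ge\delta_0$ use part (a) with $\Pi=I$ and $\delta=\delta_0$. The proof is completed by taking for $T$ the larger of the two interval lengths.
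\end{proof}

\end{document}
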